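# Topic Discovery under Singular Priors and Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Rohban, Ishwar and Saligrama (2013) proved that a separable topic matrix can be learned from polynomially many documents if the topic correlation matrix is positive definite and satisfies a diagonal dominance condition. We strengthen their theorem in two directions. First, we replace both assumptions by one condition that is equivalent to identifiability. It allows arbitrarily many topics with a correlation matrix of bounded rank. Second, our algorithm can run in memory polylogarithmic in the vocabulary size $W$, and its trade-off between documents, memory and passes is optimal. For fixed conditioning, $S$ bits and $P$ passes, accuracy $\epsilon$ takes $(1+W/(PS))/(N\eta\epsilon)^2$ documents of length $N\le 1/\eta$, up to logarithmic factors, where $\eta$ is the smallest word frequency. The lower bound holds for all algorithms.

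## 1 Introduction

A corpus consists of $M$ independent documents over the vocabulary $\{1,\dots,W\}$. Its $K\ge2$ topics are the columns of a $W\times K$ column-stochastic matrix $\beta$, whose rows we write as $\beta_i$. To produce a document, one draws a weight vector $\theta$ from an unknown prior on the simplex $\Delta_K$ and then draws $N\ge2$ independent words from $\beta\theta$. Put $a=\mathbb E\theta$ and $R=\mathbb E\theta\theta^\top$. Word $i$ has frequency $f_i=\beta_ia$, which we assume is positive, and $\eta=\min_if_i$. The task is to estimate $\beta$ up to the order of its columns.

**Definition 1 (Separability).** Word $i$ is *novel* for topic $k$ if $\beta_{ik}$ is the only nonzero entry of $\beta_i$. The matrix $\beta$ is *separable* if every topic has a novel word.

The main result of Ding et al. (2013, Theorem 4) makes two assumptions on the prior:

- (P1) $R\succeq\lambda_\wedge I$ with $\lambda_\wedge>0$, and $a_k\ge a_\wedge>0$ for all $k$.
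- (P2) $R_{kk}/a_k^2-R_{kl}/(a_ka_l)\ge\zeta>0$ for all $k\ne l$.

It gives element-wise error $\epsilon$ with probability $1-3\delta$ once $M$ exceeds a constant times

$$\frac{W^4\log(WK/\delta)}{\lambda_\wedge^2\,\eta^8\,\epsilon^4\,a_\wedge^8}\tag{1}$$

and a second term involving $\zeta$ and the smallest nonzero entry of $\beta$. Their algorithm forms a $W\times W$ matrix. They report success on data with singular $R$, a case that (P1) excludes.

We give a deterministic polynomial-time algorithm that learns *every identifiable separable model*. It finds one nearly novel word per topic, refines these words, and regresses the vocabulary on them. Each step tracks only a small block of words at a time.

Let $q\le1/W$ be such that every topic has a novel word of frequency at least $q$. The choice $q=\eta$ is always valid. Set

$$\Psi=\frac1{Nq}+\frac1{(Nq)^2}.$$

For fixed conditioning, with $S$ bits of memory and $P$ passes, every topic is recovered to $\ell_1$ error $\epsilon$ from

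$$M=\widetilde O\Big(\Big(1+\frac W{PS}\Big)\Big(1+\frac{\Psi}{\epsilon^2}\Big)\Big)$$

documents (Theorem 4). Here $\widetilde O$ hides logarithms, and $S$ is at least polylogarithmic. For small $\epsilon$, no algorithm does better, even for element-wise error (Theorem 5).

For example, let $\eta\asymp1/W$ and $N\le W$. Then (1) is of order $W^{12}/\epsilon^4$. The optimal one-pass order is $W^2/(N\epsilon)^2$ with near-linear memory and $W^3/(N\epsilon)^2$ with polylogarithmic memory.

## 2 Related Work

Separability was used by Donoho and Stodden (2003) to make nonnegative factorizations unique, and by Arora, Ge and Moitra (2012) and Arora et al. (2013) to learn topic models. Bing, Bunea and Wegkamp (2020a,b), Ke and Wang (2024), and Tran, Liu and Donnat (2023) obtained sharper rates under additional regularity conditions. In particular, Ke and Wang reach $\ell_1$ error $\widetilde O(\sqrt{W/(MN)})$ when no word is very rare and the topics are well separated. All these topic-model guarantees require a nonsingular topic correlation matrix.

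The closest work on assumptions is that of Ding, Ishwar and Saligrama (2015). They remove (P2) and show that a prior permits estimation of *all* separable matrices exactly when an affine independence condition holds. That condition is equivalent to invertibility of $R$. They trace the obstruction to nonunique convex representations, and our condition applies this observation to each word of the given matrix.

In matrix factorization, vertices can be found without full rank (Arora, Ge, Kannan and Moitra, 2012; Kumar, Sindhwani and Kambadur, 2013; Gillis, 2014). Our first step borrows greedy growth of the hull from the last two papers, and strongly convex selection from Gillis and Vavasis (2014). Document splitting and regression over the simplex follow Ding et al. (2013).

Ding et al. (2014) reduce communication by random projections, but keep statistics for every word. Lower bounds under memory and communication limits were developed for other problems by Shamir (2014), Braverman et al. (2016), and Dagan and Shamir (2018). We use their strategy of hiding a signal in one coordinate and passing to a communication protocol. Scanning coordinates in blocks is the standard matching upper bound there.

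**Major Differences:** To our knowledge, Theorem 4 is the first guarantee covering all identifiable separable topic models, and Theorems 4 and 5 give the first tight memory–sample trade-off for topic discovery. The lower bound needs a new family of models, in which the signal appears only when two rare words share a document.

**Organization:** Section 3 characterizes identifiability. Sections 4 and 5 describe and analyze the algorithm, and Section 6 gives lower bounds. The Supplementary Materials contain full proofs of all sketched results.

## 3 Topic Geometry

We regard words as random variables under the prior, with inner product $\langle x,y\rangle=\mathbb E[xy]$. Define

$$v_k=\frac{\theta_k}{a_k},\qquad B_{ik}=\frac{\beta_{ik}a_k}{f_i},\qquad x_i=\frac{\beta_i\theta}{f_i}=\sum_kB_{ik}v_k .$$

Each row $B_i$ lies in $\Delta_K$, and novel words of topic $k$ have $x_i=v_k$. The Gram matrices are $\Gamma_{kl}=\langle v_k,v_l\rangle$ and $C=B\Gamma B^\top$.

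Conversely, take frequencies $f$, a separable row-stochastic $B$, and nonnegative mean-one variables $v_k$ with $\sum_if_iB_iv=1$. They define a model through

$$a_k=\sum_if_iB_{ik},\qquad \beta_{ik}=f_iB_{ik}/a_k,\qquad\theta_k=a_kv_k.\tag{2}$$

Our assumption is a restricted eigenvalue condition with constant $\kappa>0$:

**(U)** $\quad(b-B_i)\Gamma(b-B_i)^\top\ge\kappa\|b-B_i\|_1^2$ for every word $i$ and every $b\in\Delta_K$.

Call a separable model *identifiable* if every separable model with at most $K$ topics and the same document law has the same topic matrix, up to column order.

**Proposition 1.** *A separable model is identifiable if and only if (U) holds for some $\kappa>0$. Moreover, (P1) implies (U) with $\kappa=\lambda_\wedge$.*

**Proof.** The cone generated by $\Delta_K-B_i$ is closed. By compactness, (U) holds for some $\kappa$ exactly when each $x_i$ has a unique representation as a convex combination of the $v_k$.

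Suppose the representations are unique. The law of the first two words determines $f$ and $C$. By separability, $z\Gamma B^\top=0$ if and only if $z\Gamma=0$. Hence the convex hull of the rows of $C$ has exactly $K$ vertices, namely the rows of novel words, and $B_i$ is the only convex representation of row $i$. Any competing model must have the same vertices, and so the same $B$. Then (2) gives the same $\beta$.

Suppose instead that $x_i=bv$ almost surely for some $b\in\Delta_K$ with $b\ne B_i$. If every topic has a novel word other than $i$, move $B_i$ along the segment toward $b$ and apply (2). The law is unchanged and the matrices stay separable. The vector $a$ varies, and so do the entries of the novel words, so we obtain infinitely many topic matrices.

Otherwise $i$ is the only novel word of some topic $k$. Then $b_k<1$ and $v_k=\sum_{l\ne k}b_lv_l/(1-b_k)$. Substituting this in every row and applying (2) gives a separable model with $K-1$ topics and the same law.

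Finally, (P1) and Cauchy–Schwarz give $z\Gamma z^\top\ge\lambda_\wedge\sum_kz_k^2/a_k^2\ge\lambda_\wedge\|z\|_1^2$. ∎

Two examples show how far (U) extends beyond (P1).

*Factorial priors.* Divide the topics into $H\ge2$ equal groups. Each document picks one topic per group, independently and uniformly, and weights its picks equally. The null vectors of $\Gamma$ are those that are constant on groups and sum to zero. So (U) holds exactly when no word occurs in all topics of one group. This is the prior of the swimmer images used by Ding et al. (2013), where $K=16$ and $R$ has rank 13. The condition is violated only by pixels, such as the torso, that are shared by all positions of a limb.

*Many topics with bounded rank.* For any $K>2d$, let $\phi$ be a uniform angle and put

$$\theta_k=\frac1K\Big(1+\frac1d\sum_{j=1}^d\cos j(\phi-2\pi k/K)\Big).$$

Then $R$ has rank $2d+1$, yet (U) holds whenever each word occurs in at most $d$ topics. Indeed, if $bv=B_iv$, then $b$ and $B_i$, viewed as measures on the angles $2\pi k/K$, agree on trigonometric polynomials of degree at most $d$. The polynomial $\prod_{k:B_{ik}>0}(1-\cos(\cdot-2\pi k/K))$ confines $b$ to the support of $B_i$. Dropping one factor at a time gives $b=B_i$. This is the classical neighborliness argument (see Donoho and Tanner, 2005).

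## 4 Proposed Algorithm

The inputs are $K$, the lower bounds $a_\wedge,\kappa,q$, targets $\epsilon,\delta\in(0,1)$, a block size $s\le W$, and the number of passes $P$. Put $D=1/a_\wedge$ and $\Lambda=D/\kappa$. Since $0\le v_k\le D$ and $\mathbb Ev_k=1$, all entries of $\Gamma$ and $C$ lie in $[0,D]$. With (U) this gives

$$4\kappa\le\|v_k-v_l\|^2\le2D\qquad(k\ne l),\tag{3}$$

so $\Lambda\ge2$. For a large absolute constant $C_1$, set

$$\nu_0=\frac1{1000\Lambda^3},\qquad\nu=\min\Big\{\nu_0,\frac{\epsilon}{1600D\Lambda^2}\Big\},$$

$$L=\log\frac{\Lambda D}{q\epsilon\delta},\qquad T=\Big\lceil C_1L^2\Big(\frac D{\nu_0^2}+\frac\Psi{\nu^2}\Big)\Big\rceil.$$

A *batch* is a set of $T$ consecutive documents. Let $N'=\lfloor N/2\rfloor$. Let $Y_{im}$ and $Y'_{im}$ count word $i$ among the first $N'$ and the next $N'$ words of document $m$. A batch supplies the estimates

$$\hat f_i=\frac{\sum_mY_{im}}{TN'},\qquad\hat C_{ij}=\frac{\sum_mY_{im}Y'_{jm}}{TN'^2\hat f_i\hat f_j},$$

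where a ratio with zero denominator is read as zero. Word $i$ is *admitted* if $\hat f_i\ge q/2$.

A *sweep* goes through the vocabulary in blocks of at most $s$ words and reads one batch per block. It computes only the estimates that pair a word of the block, or a stored word, with one of at most $2K$ stored words. Batches are read cyclically from the corpus.

### 4.1 Novel Word Detection

For a nonempty set $J$ of words and $i\notin J$, consider the linear program

$$\hat\sigma(i,J)=\max_g\ \min_{j\in J}\ \sum_lg_l(\hat C_{il}-\hat C_{jl}),$$

where $\|g\|_1\le1$ and $g$ is supported on $J\cup\{i\}$.

**Algorithm 1.** Start with $J=\emptyset$ and repeat $K$ times:

1. If $J=\emptyset$, set $g=0$. Otherwise sweep to find the admitted $i\notin J$ with the largest $\hat\sigma(i,J)$, and keep its optimal $g$.
2. Sweep to find the admitted word $w$ maximizing $\sum_lg_l\hat C_{wl}+\hat C_{ww}/(2\Lambda)$. Add $w$ to $J$.

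The linear term points away from the topics already found. The quadratic term forces the winner to be near a vertex.

### 4.2 Novel Word Refinement

**Algorithm 2.** Write $J=\{j_1,\dots,j_K\}$.

1. From one batch, compute an optimal $g^k$ for $\hat\sigma(j_k,J\setminus\{j_k\})$ for each $k$. Set $i_k=j_k$.
2. Sweep once. In each block and for each $k$, use the current batch to compute $\hat s_k(i)=\sum_lg^k_l\hat C_{il}$ for $i_k$ and for the admitted words. If the best admitted word $w$ has $\hat s_k(w)>\hat s_k(i_k)+6\nu D$, replace $i_k$ by $w$.

### 4.3 Topic Matrix Estimation

**Algorithm 3.** Sweep twice. In both sweeps compute, for every word $i$,

$$\hat b_i\in\arg\min_{b\in\Delta_K}\max_l\Big|\sum_kb_k\hat C_{i_ki_l}-\hat C_{ii_l}\Big|,\qquad\hat y_{ik}=\frac{\hat f_i\hat b_{ik}}{\hat f_{i_k}},$$

rounding $\hat y_{ik}$ to a multiple of $\nu/W$. The first sweep accumulates $Z_k=\sum_i\hat y_{ik}$. The second writes the rows $\hat\beta_{ik}=\hat y_{ik}/Z_k$ to a write-only output.

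**Proposition 2.** *The three algorithms read at most $(2K+3)\lceil W/s\rceil$ batches. They use $O(sK\log(TN))+\mathrm{poly}(K,\log(TNW))$ bits of memory. They spend $O(NK)$ operations per document read and solve $O(KW)$ linear programs with $O(K)$ variables and constraints.*

**Proof.** There are $2K+2$ sweeps and one extra batch. A batch needs $O(K(s+K))$ counters of $O(\log(TN))$ bits, and each distinct word in a document changes $O(K)$ of them. Each sweep solves at most one linear program per word. The programs are solved one at a time, and only $O(K)$ solutions are stored. ∎

## 5 Statistical Complexity Analysis

Throughout this section, $\beta$ is separable, (U) holds, $\min_ka_k\ge a_\wedge$, and every topic has a novel word of frequency at least $q$, where $q\le1/W$. The other words may be arbitrarily rare or arbitrarily close to novel.

For a batch, define $\bar a,\bar f,\bar B,\bar\Gamma,\bar C$ by replacing the prior with the empirical distribution of its $T$ weight vectors. Put $\nu_i=\nu\max\{1,q/(4f_i)\}$. The batch is *good* if the following hold for all indices:

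- (G1) $\bar a_k,\bar f_i,\bar B_{ik}$ are within relative error $\nu_0$ of $a_k,f_i,B_{ik}$, and $|\bar\Gamma_{kl}-\Gamma_{kl}|\le\nu_0D$.
- (G2) $|\hat f_i-\bar f_i|\le\nu_if_i$.
- (G3) $|\hat C_{ij}-\bar C_{ij}|\le\nu_iD$ whenever $\nu_i\le1$ and $f_j\ge q/4$.

**Lemma 1.** *A batch is good with probability at least $1-\delta/((2K+3)W)$.*

Goodness does not depend on the algorithm's choices, so batches can be reused. Theorems 1–3 assume that all batches are good.

### 5.1 Novel Word Detection Consistency

**Theorem 1.** *After relabeling the topics, Algorithm 1 returns words with $1-B_{j_kk}\le1/(100\Lambda)$ for all $k$.*

*Proof Sketch.* A novel word of a missing topic is separated from the current hull. Strong convexity places each winner near a vertex, and the separation makes that vertex new. See Section A.2.

### 5.2 Novel Word Refinement Consistency

**Theorem 2.** *Algorithm 2 returns words with $f_{i_k}\ge q/4$ and $1-B_{i_kk}\le10\nu\Lambda$ for all $k$.*

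*Proof Sketch.* The bound holds once a truly novel word has been examined. The replacement margin keeps errors from accumulating afterwards. See Section A.3.

### 5.3 Topic Estimation Consistency

**Theorem 3.** *Algorithm 3 returns a matrix with $\sum_i|\hat\beta_{ik}-\beta_{ik}|\le\epsilon$ for all $k$.*

*Proof Sketch.* The regression error lies in the cone on which (U) controls $\Gamma$. Rare words have larger errors but smaller weights. See Section A.4.

These results combine into the main theorem.

**Theorem 4.** *There is an absolute constant $C_2$ with the following property. For any $N\ge2$, $1\le s\le W$ and $P\ge1$, suppose that*

$$M\ \ge\ C_2\Big(1+\frac{KW}{sP}\Big)L^2\Big(\Lambda^6(D+\Psi)+\frac{D^2\Lambda^4\Psi}{\epsilon^2}\Big).$$

*Then the algorithm makes at most $P$ passes and uses the memory and time of Proposition 2. With probability at least $1-\delta$, up to column order,*

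$$\max_k\sum_i|\hat\beta_{ik}-\beta_{ik}|\le\epsilon .$$

**Proof.** The corpus contains $\lceil(2K+3)\lceil W/s\rceil/P\rceil$ batches, which suffice when read $P$ times. By Lemma 1, they are all good with probability at least $1-\delta$. Apply Theorems 1–3. ∎

**Corollary 1.** *A single estimator, given only $K$, is consistent for every identifiable separable model.*

**Proof.** Take $s=W$, $P=1$ and $a_\wedge=\kappa=q=\epsilon=\delta=1/\lceil\log M\rceil$. By Proposition 1, these inputs are valid for large $M$. The required number of documents is polylogarithmic in $M$, hence eventually at most $M$. ∎

## 6 Lower Bounds

An *$(S,P)$-learner* reads the corpus in order $P$ times and keeps at most $S\ge1$ bits between documents. It writes each row of its estimate once, in a single step, to a write-only output. It has unlimited computation and free access to randomness and to its position in the stream.

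**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $W\ge8$, $N\ge2$, $q\le1/(6W)$ and $\epsilon\le c/(\sqrt{1+Nq}\,\log W)$. Suppose an $(S,P)$-learner has element-wise error at most $\epsilon$, with probability at least $3/4$, on every separable model with $K=3$, $\eta\ge q$, $\min_ka_k\ge1/4$ and $R\succeq10^{-4}I$. Then*

$$M\ \ge\ c\,\Big(1+\frac W{PS}\Big)\frac{\Psi}{\epsilon^2\log W}.$$

In this range $\Psi/\epsilon^2\ge1$. So the joint dependence of Theorem 4 on $W,N,q,\epsilon$, memory and passes is optimal up to logarithms, already for three topics.

*Proof Sketch.* One of $\Omega(W)$ rare words lies slightly outside the triangle formed by the others. This changes the row of a frequent word by order $\epsilon$. The displacement is visible only through co-occurrences of rare words, and bounded memory cannot follow all candidates at once. See Section A.5.

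When $R$ is invertible and novel words are frequent, Arora et al. (2013) obtain element-wise accuracy with sample size logarithmic in $W$. Under (U) alone this is impossible, so the restriction $q\le1/W$ cannot simply be dropped.

**Proposition 3.** *Let $W=2n+4$. There is a family of models with $K=4$, absolute constants $a_\wedge$ and $\kappa$, and a novel word of frequency $1/8$ in each topic, on which element-wise error below $1/3$ with probability $3/4$ requires $MN>\sqrt n$.*

## 7 Conclusion and Discussion

The table compares guarantees for fixed $K$ and conditioning, with $\eta\asymp1/W$, $N\le W$ and small $\epsilon$. Logarithms are omitted.

| Result | Assumptions beyond separability | Memory | Documents |
|---|---|---|---|
| Ding et al. (2013) | (P1), (P2) | $W^2$ | $W^{12}/\epsilon^4$ or more |
| Ding et al. (2015) | $R$ invertible | at least $W$ | polynomial |
| Ke and Wang (2024) | (P1), well-separated topics, further regularity | at least $W$ | $W/(N\epsilon^2)$ |
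| Theorem 4 | identifiability, quantified by (U) | any $S\ge\mathrm{polylog}$ | $(1+\frac W{PS})\frac{W^2}{N^2\epsilon^2}$ |
| Theorem 5 (lower bound) | holds even under (P1) | any $S$ | $(1+\frac W{PS})\frac{W^2}{N^2\epsilon^2}$ |

By Theorem 5, the faster rate in the third row cannot hold on our class when $N\ll W$.

We do not claim optimal dependence on $K$, $a_\wedge$ or $\kappa$. Under (P1), with $s=W$ and $q=\eta$, our bound is $\widetilde O(a_\wedge^{-7}\lambda_\wedge^{-6}\eta^{-2}\epsilon^{-2})$. Its exponent of $\lambda_\wedge$ is worse than in (1), but up to logarithms it is smaller than (1) whenever $\lambda_\wedge\ge\eta^{3/2}/W$. The hard models of Theorem 5 do not satisfy (P2) with constant $\zeta$, and we leave the trade-off under that extra assumption open.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, has absolute value at most $\sigma\sqrt{2L'}+bL'$ except with probability $2e^{-L'}$.

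We apply it $O(TW^2)$ times, so some $L'=O(\log(TWK/\delta))=O(L+\log C_1)$ suffices for the union bound. Fix a small absolute $c_0>0$. By increasing $C_1$, we can make $DL'/(T\nu_0^2)$ and $L'^2\Psi/(T\nu^2)$ as small as needed relative to $c_0$.

*(G1).* The variables $v_k$ and $v_kv_l/D$ lie in $[0,D]$ and have mean at most 1, so their variances are at most $D$. Their batch averages are therefore within $c_0\nu_0$ of their means. Now $\bar a_k/a_k$ is the average of $v_k$, $\bar f_i=\beta_i\bar a$ and $\bar B_{ik}=\beta_{ik}\bar a_k/\bar f_i$. Also, $\bar\Gamma_{kl}$ is the average of $v_kv_l$ divided by the averages of $v_k$ and $v_l$. This gives (G1).

*(G2).* Condition on weight vectors satisfying (G1). Write $F_i=\max\{f_i,q/4\}$, so that $\nu F_i=\nu_if_i$. The sum $\sum_mY_{im}$ consists of independent Bernoulli variables and has mean $TN'\bar f_i$. Since $1/(N'F_i)=O(\Psi)$, we get

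$$|\hat f_i-\bar f_i|\le c_0\nu F_i.\tag{4}$$

*(G3).* Let $A_{im}\le DF_i$ be the probability of word $i$ in document $m$. Bernstein's inequality also gives

$$\sum_mY'_{jm}\le2TN'F_j,\qquad\max_mY'_{jm}\le H_j:=2N'DF_j+2L'.$$

Since $\sum_mA_{im}A_{jm}=T\bar f_i\bar f_j\bar C_{ij}$,

$$\sum_mY_{im}Y'_{jm}-TN'^2\bar f_i\bar f_j\bar C_{ij}=\sum_m(Y_{im}-N'A_{im})Y'_{jm}+\sum_mN'A_{im}(Y'_{jm}-N'A_{jm}).$$

Put $Q=TN'^2DF_iF_j$. Given the second halves, the first sum on the right consists of $TN'$ independent centered terms bounded by $H_j$. Its variance is at most $N'DF_iH_j\sum_mY'_{jm}\le2H_jQ$. Because $H_j/Q=O(L'\Psi/T)$, its absolute value is at most $c_0\nu Q$.

The second sum has independent centered terms bounded by $N'DF_i$ and variance at most $(N'DF_i)^2\,2TN'F_j$. Its absolute value is also at most $c_0\nu Q$.

If $f_j\ge q/4$, dividing by $TN'^2$ gives a total error of at most $2c_0\nu_iDf_if_j$. If also $\nu_i\le1$, then (4) and $\bar C_{ij}\le2D$ yield $|\hat C_{ij}-\bar C_{ij}|=O(c_0\nu_iD)$. This is at most $\nu_iD$ for small $c_0$. ∎

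### A.2 Proof of Theorem 1

By (G1) and (G2), words with $f_i\ge q$ are admitted, and admitted words have $f_i\ge q/4$. By (G1), $|\bar C_{ij}-C_{ij}|\le3\nu_0D$. Thus, for words of frequency at least $q/4$,

$$|\hat C_{ij}-C_{ij}|\le\xi:=4\nu_0D\le\kappa/1000.\tag{5}$$

Put $t=1/(100\Lambda)$. For $\|g\|_1\le1$, write $G=\sum_lg_lx_l$. Since $|\langle G,v_l\rangle|\le D$,

$$B_{jk}\ge1-t\quad\Longrightarrow\quad|\langle G,x_j-v_k\rangle|\le2tD=0.02\kappa.\tag{6}$$

**Lemma 2.** *Suppose all words in $J\cup\{i\}$ have frequency at least $q/4$.*

*(a) If $B_{ik}\ge1-t$ and $B_{jk}\le t$ for all $j\in J$, then $\hat\sigma(i,J)\ge1.95\kappa$.*

*(b) If $\hat\sigma(i,J)\ge1.95\kappa$, any optimal $g$ satisfies $\langle G,x_i-x_j\rangle\ge1.9\kappa$ for all $j\in J$.*

**Proof.** Let $y$ be the point of $\mathrm{conv}\{x_j:j\in J\}$ nearest to $x_i$. Then $y=bv$ for some $b\in\Delta_K$ with $b_k\le t$. Applying (U) at a novel word of topic $k$ gives $\|v_k-y\|\ge2(1-t)\sqrt\kappa\ge1.99\sqrt\kappa$. By (3), $\|x_i-v_k\|\le t\sqrt{2D}\le0.01\sqrt\kappa$.

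The choice $G=(x_i-y)/2$ is feasible. The projection inequality gives $\langle G,x_i-x_j\rangle\ge\|x_i-y\|^2/2\ge1.96\kappa$. By (5), true and estimated margins differ by at most $2\xi$ for any feasible $g$. Both parts follow. ∎

We prove by induction that the words of $J$ put weight at least $1-t$ on distinct topics. In a given round, let $F(x)=\langle G,x\rangle+\|x\|^2/(2\Lambda)$. The score of an admitted word is within $1.25\xi$ of its value under $F$, and every $v_k$ is represented by an admitted word. So the winner satisfies

$$F(x_w)\ge\max_kF(v_k)-2.5\xi.\tag{7}$$

Write $b=B_w$. By (3),

$$\sum_kb_kF(v_k)-F(x_w)=\frac1{2\Lambda}\sum_{k<l}b_kb_l\|v_k-v_l\|^2\ge\frac\kappa\Lambda(1-\|b\|_2^2)\ge\frac\kappa\Lambda(1-\max_kb_k).$$

Hence $1-\max_kb_k\le2.5\xi\Lambda/\kappa=t$.

It remains to show that the dominant topic of $w$ is new when $J\ne\emptyset$. Lemma 2(a) applies to an admitted novel word of a missing topic. So the pair $(i,g)$ selected in step 1 satisfies Lemma 2(b). By convexity and (7), $F(x_w)\ge F(x_i)-2.5\xi$. The quadratic term of $F$ lies in $[0,\kappa/2]$, so

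$$\langle G,x_w-x_j\rangle\ge1.9\kappa-0.5\kappa-2.5\xi>\kappa\qquad(j\in J).$$

If $w$ and $j$ had the same dominant topic, (6) would bound the left side by $0.04\kappa$. ∎

### A.3 Proof of Theorem 2

Fix $k$ and regard $g=g^k$ as a column vector. Let $h=\Gamma B^\top g$, so that $h_l=\langle G,v_l\rangle$. Theorem 1, Lemma 2 and (6) give $h_k-h_l\ge\kappa$ for $l\ne k$. Define

$$\Phi(i)=\sum_{l\ne k}B_{il}(h_k-h_l)\ \ge\ \kappa(1-B_{ik}).$$

For a batch, define $\bar h=\bar\Gamma\bar B^\top g$ and $\bar\Phi$ in the same way. By (G1), $\|\bar h-h\|_\infty\le2\nu_0D\le\kappa/2000$. Comparing term by term gives $0.8\Phi(i)\le\bar\Phi(i)\le1.2\Phi(i)$. By (G3), every scored word satisfies

$$|\hat s_k(i)-\bar h_k+\bar\Phi(i)|\le\nu D.$$

Consider a block containing a novel word of topic $k$ with frequency at least $q$. That word is admitted and scores at least $\bar h_k-\nu D$. After this block, $i_k$ therefore scores at least $\bar h_k-7\nu D$. Hence $\bar\Phi(i_k)\le8\nu D$ and $\Phi(i_k)\le10\nu D$.

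This bound persists. If $w$ later replaces $i_k$, then in that batch

$$\bar\Phi(w)\le\bar\Phi(i_k)-4\nu D\le12\nu D-4\nu D=8\nu D,$$

so again $\Phi(w)\le10\nu D$. At the end, $1-B_{i_kk}\le10\nu D/\kappa=10\nu\Lambda$. The word $i_k$ was admitted at some point, so $f_{i_k}\ge q/4$. ∎

### A.4 Proof of Theorem 3

Fix a sweep and a word $i$. Bars refer to the batch used for $i$. By Theorem 2 and (G1), $1-\bar B_{i_kk}\le11\nu\Lambda$. The entries of $\bar\Gamma$ lie in $[0,2D]$, so

$$|\bar C_{ii_l}-(\bar B_i\bar\Gamma)_l|\le22\nu\Lambda D,\qquad|\bar C_{i_ki_l}-\bar\Gamma_{kl}|\le44\nu\Lambda D.$$

Suppose $\nu_i\le1$. By (G3), the regression objective at any $b\in\Delta_K$ is within $E=67\nu_i\Lambda D$ of $\|(b-\bar B_i)\bar\Gamma\|_\infty$. Comparing with $b=\bar B_i$ shows that $z=\hat b_i-\bar B_i$ satisfies $\|z\bar\Gamma\|_\infty\le2E$.

The vectors $B_i$ and $\bar B_i$ have the same support, so $B_i+\tau z\in\Delta_K$ for small $\tau>0$. Thus (U) applies to $z$, and with (G1),

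$$\tfrac\kappa2\|z\|_1^2\le z\bar\Gamma z^\top\le2E\|z\|_1.$$

Therefore $\|z\|_1\le268\Lambda^2\nu_i$. This is trivially true also when $\nu_i>1$. Using (G2) and $\bar f_i\bar B_{ik}=\beta_{ik}\bar a_k$, we obtain

$$|\hat f_i\hat b_{ik}-\beta_{ik}\bar a_k|\le270\Lambda^2\nu_if_i.$$

Put $p_k=\beta_{i_kk}$, which does not depend on the batch. Let

$$\rho=\frac{p_k\bar a_k}{\hat f_{i_k}}=\frac{\bar B_{i_kk}\bar f_{i_k}}{\hat f_{i_k}},$$

so that $|\rho-1|\le11\nu\Lambda+2\nu\le12\nu\Lambda$. Before rounding, $p_k\hat y_{ik}=\rho\hat f_i\hat b_{ik}/\bar a_k$, and $\rho/\bar a_k\le1.01D$. After rounding, therefore,

$$|p_k\hat y_{ik}-\beta_{ik}|\le273D\Lambda^2\nu_if_i+12\nu\Lambda\beta_{ik}+\nu/W.$$

Since $\sum_i\nu_if_i\le\nu(1+Wq/4)\le5\nu/4$, each sweep satisfies

$$\sum_i|p_k\hat y_{ik}-\beta_{ik}|\le400D\Lambda^2\nu\le\epsilon/4.$$

The first sweep gives $|p_kZ_k-1|\le\epsilon/4$. The second then gives $\sum_i|\hat\beta_{ik}-\beta_{ik}|\le(\epsilon/4+\epsilon/4)/(3/4)<\epsilon$. ∎

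### A.5 Proof of Theorem 5

**Step 1: the models.** Each document draws independent uniform signs $u,u'$. A word with frequency $f$ and *position* $(\alpha,\alpha')$ has probability $f\cdot(1+(\alpha u+\alpha'u')/4)$ in that document. Let $n=\lfloor(W-4)/2\rfloor$ and $\gamma=9\epsilon\le1/4$. Model 0 is as follows.

| Word | Frequency | Position |
|---|---|---|
| $w_1$ | $1/3-2nq$ | $(1,0)$ |
| $w_2$ | $q$ | $(1,-1)$ |
| $w_3$ | $q$ | $(-2,1)$ |
| $w_4$ | $2/3-2q$ | $(-1/2,0)$ |
| $(j,+),(j,-)$ for $1\le j\le n$ | $q$ each | $(1,0)$ |

For odd $W$, split $w_4$ into two equal words. The probabilities sum to one for all $u,u'$, and $\eta=q$. Model $i$, for $1\le i\le n$, moves the words $(i,\pm)$ to positions $(1,\pm\gamma)$.

In model $i$, all positions lie in the triangle with vertices $(1,\gamma)$, $(1,-1)$ and $(-2,1)$, and each vertex carries a word. So (2) gives a separable model, with

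$$a=\frac13\Big(\frac1{1+\gamma},\frac{1+2\gamma}{1+\gamma},1\Big),\qquad\beta_{w_1}=(1-6nq)\Big(1,\frac\gamma{1+2\gamma},0\Big).$$

Setting $\gamma=0$ gives model 0. In every model $\min_ka_k\ge1/4$.

Write $\theta=U(1,u,u')^\top$, so that $R=UU^\top$. Direct computation gives $|\det U|=(1+2\gamma)/(144(1+\gamma))\ge1/144$. Since $\operatorname{tr}R\le1$, we have $\lambda_{\min}(R)\ge4\det R>10^{-4}$.

The second largest entry of $\beta_{w_1}$ is 0 in model 0 and at least $\gamma/3=3\epsilon$ in the others. With one more bit of memory, the learner can record whether the second largest entry of its output row exceeds $3\epsilon/2$. This bit distinguishes model 0 from each model $i$ with advantage at least $1/2$.

**Step 2: one document.** The *skeleton* of a document consists of $u$ and the word sequence with the signs of all paired words erased. The joint law of $u'$ and the skeleton is the same in every model. Given the skeleton, the erased signs are independent and fair in model 0. The likelihood ratio of model $i$ to model 0, for the skeleton and signs together, is

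$$\ell=\mathbb E_{u'\mid\text{skeleton}}\prod_{j=1}^k\Big(1+\frac{\gamma u'z_j}{4+u}\Big),$$

where $z_1,\dots,z_k$ are the signs of the occurrences of pair $i$.

Let $k'$ count the occurrences of $w_2$ and $w_3$. If $k'=0$, then $u'$ is uniform given the skeleton. Hence $\ell=1$ unless $k\ge1$ and $k+k'\ge2$.

Put $r=10\log(8W)$ and $\omega=18r^2\epsilon^2$. For small $c$, we have $\omega(1+3Nq)\le1$. For a fair sign $z$ and $|y|\le3\epsilon$,

$$\mathbb E(1+yz)^{\pm r}=(1-y^2)^{\pm r/2}\cosh(r\operatorname{artanh}y)\le e^{2r^2y^2}\le e^\omega.$$

By Jensen's inequality, $\mathbb E_0[\ell^{\pm r}\mid\text{skeleton}]\le e^{\omega k}$. Therefore

$$\mathbb E_0\ell^{\pm r}\le1+\omega\,\mathbb E\big[ke^{\omega k}\mathbf 1\{k+k'\ge2\}\big].$$

Given $u,u'$, each drawn word belongs to pair $i$ with probability at most $3q$. It belongs to pair $i$ or $\{w_2,w_3\}$ with probability at most $5q$. Also $(1+3q(e^\omega-1))^N\le e^2$. Summing over single draws and over ordered pairs of draws gives

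$$\mathbb E[ke^{\omega k}]\le3e^3Nq,\qquad\mathbb E[k(k+k'-1)e^{\omega k}]\le15e^4(Nq)^2.$$

Each of these bounds the preceding expectation, and $\min\{Nq,(Nq)^2\}\le2/\Psi$. Thus $\mathbb E_0\ell^{\pm r}\le1+C_3\omega/\Psi$ for an absolute constant $C_3$.

**Step 3: one segment.** Divide the corpus into segments of $T'=\lfloor r\Psi/(10C_3\omega)\rfloor$ documents. For small $c$, we have $T'\ge1$ and $T'\asymp\Psi/(\epsilon^2\log W)$.

Represent a segment as $X=(Y,Z_1,\dots,Z_n)$, where $Y$ holds the skeletons and $Z_i$ holds the signs of pair $i$. Its law $\mu_i$ in model $i$ has a density $\mathcal L_i(Y,Z_i)$ with respect to $\mu_0$. By Step 2,

$$\mathbb E_0[\mathcal L_i\mid Y]=1,\qquad\mathbb E_0\mathcal L_i^{\pm r}\le e^{r/10}.$$

Let $\mathcal L_i^\circ$ be $\mathcal L_i$ clipped to $[3/4,5/4]$. Then

$$\mathbb E_0|\mathcal L_i-\mathcal L_i^\circ|\le\tfrac54\,\mathbb E_0\Big(\frac{4\mathcal L_i}5\Big)^r+\tfrac34\,\mathbb E_0\Big(\frac3{4\mathcal L_i}\Big)^r\le2e^{-r/10}=\frac1{4W}.$$

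In particular, $\mathrm{TV}(\mu_0,\mu_i)<1/2$, so Step 1 forces $M>T'$. Thus $m=\lceil M/T'\rceil\ge2$ and $M\ge mT'/2$. Pad the last segment with documents that the learner ignores.

Define $\mathcal L_i^*=1+\mathcal L_i^\circ-\mathbb E_0[\mathcal L_i^\circ\mid Y]$. This is a function of $(Y,Z_i)$ with values in $[1/2,3/2]$ and conditional mean one given $Y$. It is the density of a law $\mu_i^*$ with $\mathrm{TV}(\mu_i,\mu_i^*)\le1/(4W)$.

**Step 4: the memory bound.** By averaging, fix the learner's randomness so that its advantage, averaged over $i$, is at least $1/2$. Let $\Pi$ list its states, including the extra bit, at the end of every segment in every pass. Then $H(\Pi)\le mP(S+1)$. Let $\pi_0$ and $\pi_i$ be the laws of $\Pi$ when the segments $X_1,\dots,X_m$ are independent draws from $\mu_0$ and $\mu_i^*$ respectively.

Each recorded state is a function of the preceding state and one segment. So the inputs producing a given value of $\Pi$ form a product set, and

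$$\frac{d\pi_i}{d\pi_0}=\prod_{\tau=1}^m\rho_{i\tau},\qquad\rho_{i\tau}=\mathbb E_0[\mathcal L_i^*(X_\tau)\mid\Pi].$$

Each $\rho_{i\tau}$ has mean one and is at least $1/2$. Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$,

$$\mathrm{KL}(\pi_0\|\pi_i)\le\sum_\tau\mathbb E_0(\rho_{i\tau}-1)^2\le\frac12\sum_\tau I(Z_{\tau i};\Pi\mid Y_\tau).$$

All information quantities are computed in model 0. For the last inequality, first condition also on $Y_\tau$ and use Jensen's inequality. Since $\mathcal L_i^*$ ranges over an interval of length one, $|\mathbb E_0[\mathcal L_i^*(X_\tau)\mid\Pi,Y_\tau]-1|$ is at most the total variation distance between the laws of $Z_{\tau i}$ given $(\Pi,Y_\tau)$ and given $Y_\tau$. Then apply Pinsker's inequality.

In model 0, the $Z_{\tau i}$ are independent given $Y_\tau$, and the segments are independent. Hence

$$\sum_i\mathrm{KL}(\pi_0\|\pi_i)\le\frac12\sum_\tau I(X_\tau;\Pi)\le\frac12H(\Pi)\le\frac{mP(S+1)}2.$$

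If $m\le W$, replacing $\mu_i$ by $\mu_i^*$ in all segments costs at most $1/4$ in total variation. The average of $\mathrm{TV}(\pi_0,\pi_i)$ is then at least $1/4$, so by Pinsker's inequality the average divergence is at least $1/8$. This gives

$$m\ge\frac n{4P(S+1)},$$

which also holds trivially when $m>W$. Together with $m\ge2$, $n\ge W/5$ and $M\ge mT'/2$, this proves the theorem. ∎

### A.6 Proof of Proposition 3

Use positions as in Section A.5, with the four topics at the corners $(\pm1,\pm1)$. Put one word of frequency $1/8$ at each corner. Add $n$ pairs of words, each word of frequency $1/(4n)$. In family A, each pair occupies the corners $\pm(1,1)$. In family B, it occupies $\pm(1,-1)$. Choose which member takes which corner independently and uniformly for each pair.

Every word is at a vertex of a fixed square, so (U) holds with an absolute constant. Also $a_k\ge1/8$. By (2), the nonzero entry of $\beta$ for the word of frequency $1/8$ at $(1,1)$ is $1/3$ in family A and $1$ in family B.

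In every document, each pair has total probability $1/(2n)$. If no pair is drawn twice in the corpus, the members that appear are independent fair choices in both families. So the two mixtures of corpus laws differ in total variation by at most the probability of a repeated pair, which is at most $\binom{MN}{2}/(4n)$. If $MN\le\sqrt n$, this is at most $1/8$. An estimator with the stated accuracy would distinguish the families with advantage at least $1/2$, a contradiction. ∎
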